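\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,xspace}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\listapprox}{\textsc{List-Approx}\xspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{\textbf{Sparse Approximation, List Sizes, and One Eigenvector}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abo Khamis, Gilbert, Ngo and Rudra showed that, over an incoherent dictionary, a list of sparse approximations to a vector must be short unless some atom is used by many of them. We give a proof of about ten lines, which examines the largest coefficient arising from one eigenvector. It yields a single inequality that strengthens their bound for overlapping supports and reduces to their sharper coherence bound when the supports are disjoint. An example shows that the range of errors it covers is the largest possible.
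\end{abstract}

\section{Introduction}

In the \emph{sparse approximation problem} we are given a dictionary $\mv A\in\R^{m\times N}$, whose columns are unit vectors called atoms, and a unit vector $\mv b\in\R^m$. The goal is to find $\mv x$ with
\begin{equation}\label{eq:problem}
\|\mv A\mv x-\mv b\|_2\le\eps\quad\text{and}\quad\|\mv x\|_0\le k.
\end{equation}
Let $\mu$ be the coherence of $\mv A$, that is, the largest absolute inner product of two different atoms. When $\eps=0$ and $\mu<1/(2k-1)$, there is at most one solution~\cite{DE,Tropp}.

Abo Khamis, Gilbert, Ngo and Rudra~\cite{AGNR} asked, by analogy with list decoding, how many supports the solutions of~\eqref{eq:problem} can have when $\eps>0$. They named the problem \listapprox. The number can be huge even for an orthonormal basis, since one atom close to $\mv b$ can be combined with many others. Their main result says that such heavily used atoms are the only cause of long lists.

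\begin{thm}[{\cite[Proposition 3.2 and Theorem 3.3]{AGNR}}]\label{thm:source}
Let $k>1$ and $0\le\eps<1$. Consider $L$ solutions of~\eqref{eq:problem} with distinct supports, such that each atom lies in at most $R$ of the supports.
\begin{enumerate}
\item[(a)] If $R=L^\gamma$ with $0<\gamma<1$, and $\eps^2\le 1-24(\mu k)^{1-\gamma}$, then
$L\le\big\lceil\big(11/(1-\eps^2)\big)^{1/(1-\gamma)}\big\rceil$.
\item[(b)] If $R=f(L)$ for a function $f(n)=o(n)$, and $\mu\le 1/(2kL)$, then $L$ is bounded by a constant depending only on $\eps$ and $f$.
\end{enumerate}
\end{thm}

The only proof we know of is the original one. It reduces to the case where $\mv b$ lies in the span of the union of the supports, and shows that these (up to $kL$) atoms are well conditioned. It then applies an approximate Parseval inequality from earlier work, followed by a chain of Cauchy--Schwarz estimates. For disjoint supports, sharper bounds are obtained in~\cite[Theorems 3.5 and 3.7, Corollary 3.11]{AGNR} by a second method, which rests on the extremality of the regular simplex in sphere packing.

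\paragraph{Our Contributions.}
We replace both methods with one short argument. The only theorem it uses is that the largest eigenvalue of a symmetric matrix is the maximum of its quadratic form on the unit sphere. It needs no conditioning estimate, no Parseval or Cauchy--Schwarz inequality, and no packing result.

\paragraph{Our Results.}
For $\mu\le1/(2k-1)$, we prove that every list satisfies
\[
L(1-\eps^2)\le R+\nu(L-R),\qquad\text{where}\quad\nu=\frac{k\mu}{1-(k-1)\mu}.
\]
\begin{itemize}
\item Theorem~\ref{thm:source} follows by substitution. In part (a), the hypothesis relaxes to $\eps^2\le1-4\mu k$ for every $\gamma$, and the constant $11$ drops to $2$.
\item The case $R=1$ is exactly the coherence bound of~\cite{AGNR} for disjoint supports. Their bound in terms of generalized coherence follows from the same eigenvector.
\item For $R=1$ and $\mu<1/(2k-1)$, the inequality is tight for every $k$ and $L$.
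\end{itemize}
This covers all the upper bounds on the \listapprox list size in~\cite{AGNR}. That paper also studies a separate problem, \textsc{List-Sparse}, which we do not treat.

\paragraph{Our Techniques.}
As in~\cite{AGNR} and in the Johnson bound~\cite{Johnson}, we average over the list. We then replace $\mv b$ by the worst target, which is a top eigenvector $\mv u$ of the sum of the $L$ projections onto the spans of the supports. We expand each projection of $\mv u$ in its own atoms, find the atom with the largest coefficient overall, and take the inner product of the eigenvalue equation with that atom. All supports that contain the atom contribute exactly the same amount. Each other support contributes at most $\nu$ times as much.

The ingredients are classical. Looking at the largest coordinate of an eigenvector is the proof of Gershgorin's theorem~\cite{Gershgorin}. The comparison of $k\mu$ with $1-(k-1)\mu$, and with it the ratio $\nu$, comes from the analysis of orthogonal matching pursuit by Tropp~\cite{Tropp} and by Donoho, Elad and Temlyakov~\cite{DET}. What we add is the observation that this comparison, made for all the projections of the eigenvector at once, handles overlapping supports with no extra work.

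\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:main} states the bounds and compares them with earlier work. Section~\ref{sec:examples} gives the tight example and Section~\ref{sec:open} poses a question. Complete proofs are in the appendix, beginning with the main one in Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelims}

Throughout, $k\ge1$ is an integer, $0\le\eps<1$, and $R\ge1$ is real. The atoms are $\mv A_1,\dots,\mv A_N$, and $\mu=\max_{i\ne j}|\inner{\mv A_i,\mv A_j}|$. For $\Lambda\subseteq[N]$, we write $\mathrm{span}(\Lambda)$ for the span of the atoms indexed by $\Lambda$.

\begin{defn}[List]
A \emph{$(k,\eps,R)$-list of size $L\ge1$} consists of a unit vector $\mv b$ and distinct sets $\Lambda_1,\dots,\Lambda_L\subseteq[N]$ of size at most $k$, such that $\mv b$ is within distance $\eps$ of every $\mathrm{span}(\Lambda_i)$, and each index belongs to at most $R$ of the sets. The largest size of such a list is denoted $L(\mv A,k,\eps,R)$.
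\end{defn}

The supports in Theorem~\ref{thm:source} form such a list. Whenever $\mu\le1/(2k-1)$, we have $1-(k-1)\mu\ge k/(2k-1)>0$, and hence
\begin{equation}\label{eq:nu}
0\le\nu:=\frac{k\mu}{1-(k-1)\mu}\le(2k-1)\mu\le1.
\end{equation}
The next notion is needed only for Proposition~\ref{prop:muk}.

\begin{defn}[Generalized coherence~\cite{AGNR}]
Let $\mu_k$ be the maximum of $|\inner{\mv v,\mv w}|$ over unit vectors $\mv v\in\mathrm{span}(I)$ and $\mv w\in\mathrm{span}(J)$, where $I,J\subseteq[N]$ are disjoint sets of size at most $k$.
\end{defn}

\section{\listapprox}\label{sec:main}

We first state the general inequality and then specialize the parameter $R$.

\begin{thm}[List size bound for arbitrary overlap]\label{thm:main}
If $\mu\le1/(2k-1)$, then every $(k,\eps,R)$-list of size $L$ satisfies
\begin{equation}\label{eq:main}
L(1-\eps^2)\le R+\nu(L-R).
\end{equation}
In particular, if $\eps^2<1-\nu$, then
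\begin{equation}\label{eq:size}
L(\mv A,k,\eps,R)\le\left\lfloor\frac{R}{1-\frac{\eps^2}{1-\nu}}\right\rfloor.
\end{equation}
\end{thm}

\subsection{List size bound $L(\mv A,k,\eps,o(L))$}

\begin{cor}\label{cor:overlap}
Consider a $(k,\eps,R)$-list of size $L$.
\begin{enumerate}
\item[(a)] If $\eps^2\le1-4\mu k$, then $L(1-\eps^2)\le2R$. For $R=L^\gamma$ with $0\le\gamma<1$, this reads
$L\le\big(2/(1-\eps^2)\big)^{1/(1-\gamma)}$.
\item[(b)] If $\mu\le1/(2kL)$, then $L(1-\eps^2)\le R+1$.
\end{enumerate}
Each part implies the corresponding part of Theorem~\ref{thm:source}.
\end{cor}

\subsection{List size bound $L(\mv A,k,\eps,1)$}

Since
\[
1-\nu=\frac{1-(2k-1)\mu}{1-(k-1)\mu},
\]
the bound~\eqref{eq:size} with $R=1$ is~\cite[Corollary 3.11]{AGNR}. If also $k=1$, then $\nu=\mu$ and we obtain the bound for spherical codes in~\cite[Theorem 3.5]{AGNR}. The version for generalized coherence,~\cite[Theorem 3.7]{AGNR}, is as follows.

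\begin{prop}[Bound in terms of generalized coherence]\label{prop:muk}
Every $(k,\eps,1)$-list of size $L$ satisfies $L(1-\eps^2)\le1+\mu_k(L-1)$. In particular, if $\eps^2<1-\mu_k$, then
\[
L(\mv A,k,\eps,1)\le\left\lfloor\frac{1}{1-\frac{\eps^2}{1-\mu_k}}\right\rfloor.
\]
\end{prop}

\subsection{Relationship to known results}

\begin{itemize}
\item With $\eps=0$, $L=2$ and $R=1$, Theorem~\ref{thm:main} says that a nonzero vector cannot have two disjoint $k$-term representations when $\mu<1/(2k-1)$. This is the standard uncertainty principle for dictionaries; see~\cite{DE} and~\cite[Lemma 1]{KDB}.
\item The proof bounds the norm of a sum of orthogonal projections $\mv P_i$. For rank one, the bound is a case of Bombieri's inequality~\cite{Bombieri}. For higher rank, bounds in terms of the pairwise norms $\|\mv P_i\mv P_j\|$ were given by Miyadera and Imai~\cite[Theorem 5]{MI} and by Tomamichel, Fehr, Kaniewski and Wehner~\cite[Lemma 2]{TFKW}. The latter lemma already implies Proposition~\ref{prop:muk}, so we claim no novelty for that inequality.
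\item These pairwise bounds do not give Theorem~\ref{thm:main}, because $\|\mv P_i\mv P_j\|=1$ as soon as two supports share an atom. For instance, index the atoms by the edges of the complete graph on $L$ vertices, and let $\Lambda_i$ consist of the edges at vertex $i$. Then $R=2$, yet every two supports meet.
\end{itemize}

\section{Examples}\label{sec:examples}

The following dictionary extends the two-block construction behind~\cite[Proposition 3.12]{AGNR} to any number of blocks.

\begin{lmm}[Tightness]\label{lem:tight}
Let $k\ge1$, $n\ge2$ and $0\le\mu<1/(2k-1)$. There is a $kn\times kn$ dictionary of coherence $\mu$ that has a $(k,\eps,1)$-list of size $L$ whenever $1\le L\le n$ and $L(1-\eps^2)\le1+\nu(L-1)$.
\end{lmm}

Thus~\eqref{eq:size} with $R=1$ is attained whenever its right-hand side is at most $n$. For $k=1$, this is the tightness assertion of~\cite[Theorem 3.5]{AGNR}. If instead $\eps^2\ge1-\nu$, the lemma gives $n$ disjoint solutions with $n$ arbitrarily large. So for every $R$, the condition $\eps^2<1-\nu$ describes exactly when the list size can be bounded in terms of $k$, $\mu$, $\eps$ and $R$ alone.

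\section{Open Questions}\label{sec:open}

The proof of Theorem~\ref{thm:main} never uses that the supports are distinct. If repetition is allowed, then taking each support in Lemma~\ref{lem:tight} exactly $R$ times shows that~\eqref{eq:main} is tight whenever $R$ is an integer dividing $L$. How much can~\eqref{eq:main} be improved for distinct supports when $R>1$ and $\mu>0$?

\begin{thebibliography}{10}

\bibitem{AGNR}
M.~Abo Khamis, A.~C. Gilbert, H.~Q. Ngo, and A.~Rudra.
Sparse approximation, list decoding, and uncertainty principles.
arXiv:1404.5190, 2014.

\bibitem{Bombieri}
E.~Bombieri.
A note on the large sieve.
\emph{Acta Arith.} 18 (1971), 401--404.

\bibitem{DE}
D.~L. Donoho and M.~Elad.
Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization.
\emph{Proc. Natl. Acad. Sci. USA} 100 (2003), 2197--2202.

\bibitem{DET}
D.~L. Donoho, M.~Elad, and V.~N. Temlyakov.
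Stable recovery of sparse overcomplete representations in the presence of noise.
\emph{IEEE Trans. Inform. Theory} 52 (2006), 6--18.

\bibitem{Gershgorin}
S.~Gershgorin.
\"Uber die Abgrenzung der Eigenwerte einer Matrix.
\emph{Izv. Akad. Nauk SSSR} (1931), no.~6, 749--754.

\bibitem{Johnson}
S.~M. Johnson.
A new upper bound for error-correcting codes.
\emph{IRE Trans. Inform. Theory} 8 (1962), 203--207.

\bibitem{KDB}
P.~Kuppinger, G.~Durisi, and H.~B\"olcskei.
Uncertainty relations and sparse signal recovery for pairs of general signal sets.
arXiv:1102.0522, 2011.

\bibitem{MI}
T.~Miyadera and H.~Imai.
Generalized Landau--Pollak uncertainty relation.
arXiv:0707.4450, 2007.

\bibitem{TFKW}
M.~Tomamichel, S.~Fehr, J.~Kaniewski, and S.~Wehner.
A monogamy-of-entanglement game with applications to device-independent quantum cryptography.
arXiv:1210.4359, 2012.

\bibitem{Tropp}
J.~A. Tropp.
Greed is good: algorithmic results for sparse approximation.
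\emph{IEEE Trans. Inform. Theory} 50 (2004), 2231--2242.

\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\mv P_i$ be the orthogonal projection onto $\mathrm{span}(\Lambda_i)$. Let $\lambda$ be the largest eigenvalue of $\sum_i\mv P_i$, with eigenvector $\mv u$. Since $\inner{\mv b,\mv P_i\mv b}=1-\|\mv b-\mv P_i\mv b\|_2^2\ge1-\eps^2$, we have
\begin{equation}\label{eq:lambda}
\lambda\ge L(1-\eps^2)>0.
\end{equation}
Write $\mv P_i\mv u=\sum_{j\in\Lambda_i}x_{ij}\mv A_j$. The coefficients are not all zero, because $\sum_i\mv P_i\mv u=\lambda\mv u\ne\mv 0$. After dividing by a coefficient of largest absolute value and renumbering the sets, we may assume that all $|x_{ij}|\le1$ and that $x_{1a}=1$ for some $a\in\Lambda_1$. Put $c=\inner{\mv A_a,\mv u}$.
\begin{itemize}
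\item If $a\in\Lambda_i$, then $\mv u-\mv P_i\mv u$ is orthogonal to $\mv A_a$, so $\inner{\mv A_a,\mv P_i\mv u}=c$. Taking $i=1$ gives
\[
c=1+\sum_{j\in\Lambda_1\setminus\{a\}}x_{1j}\inner{\mv A_a,\mv A_j}\ge1-(k-1)\mu>0.
\]
\item If $a\notin\Lambda_i$, then $\inner{\mv A_a,\mv P_i\mv u}=\sum_{j\in\Lambda_i}x_{ij}\inner{\mv A_a,\mv A_j}\le k\mu\le\nu c$.
\end{itemize}
Let $r\le R$ be the number of sets containing $a$. Since $\nu\le1$,
\[
\lambda c=\sum_{i=1}^L\inner{\mv A_a,\mv P_i\mv u}\le\big(r+\nu(L-r)\big)c\le\big(R+\nu(L-R)\big)c.
\]
Dividing by $c$ and using~\eqref{eq:lambda} gives~\eqref{eq:main}. Rearranged, it says $L(1-\nu-\eps^2)\le R(1-\nu)$, which gives~\eqref{eq:size}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:overlap} and Theorem~\ref{thm:source}}

\begin{proof}
In both parts $\mu\le1/(2k)$, so~\eqref{eq:main} and~\eqref{eq:nu} give
\[
L(1-\eps^2)\le R+2k\mu L.
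\]
The last term is at most $L(1-\eps^2)/2$ in part (a), and at most $1$ in part (b). This proves the two inequalities of the corollary.

The hypothesis of Theorem~\ref{thm:source}(a) forces $\mu k\le1$. Hence $4\mu k\le24(\mu k)^{1-\gamma}\le1-\eps^2$, and part (a) of the corollary applies. In Theorem~\ref{thm:source}(b), part (b) of the corollary gives $(f(L)+1)/L\ge1-\eps^2>0$. As $(f(n)+1)/n\to0$, this bounds $L$ in terms of $\eps$ and $f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:muk}}

\begin{proof}
Take $\mv P_i$, $\lambda$ and $\mv u$ as in Appendix~\ref{app:main}; inequality~\eqref{eq:lambda} needs no assumption on $\mu$. Rescale and renumber so that $\mv w=\mv P_1\mv u$ is a longest of the vectors $\mv P_i\mv u$ and has norm $1$. Then $\inner{\mv w,\mv u}=1$, and since the sets are disjoint,
\[
L(1-\eps^2)\le\lambda=\sum_{i=1}^L\inner{\mv w,\mv P_i\mv u}\le1+\mu_k(L-1).
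\]
Solving for $L$ gives the second claim.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:examples}}

\subsection{Proof of Lemma~\ref{lem:tight}}

\begin{proof}
Split $[kn]$ into blocks $\Lambda_1,\dots,\Lambda_n$ of size $k$. Let $\mv J$ be the all-ones matrix, and let $\mv B$ be the block-diagonal matrix with all-ones blocks. The matrix
\[
\mv G=(1+\mu)\mv I+\mu\mv J-2\mu\mv B
\]
has $1$ on the diagonal, $-\mu$ elsewhere within a block, and $\mu$ between blocks. Since $\mv J\succeq0$ and $\mv B\preceq k\mv I$, we have $\mv G\succeq(1-(2k-1)\mu)\mv I\succ0$. So $\mv A=\mv G^{1/2}$ is a full-rank dictionary with Gram matrix $\mv G$ and coherence $\mu$.

The sum of the atoms in one block has squared norm $k(1-(k-1)\mu)$, and two different block sums have inner product $k^2\mu$. The normalized block sums $\mv v_1,\dots,\mv v_n$ therefore satisfy $\inner{\mv v_i,\mv v_j}=\nu$ for $i\ne j$. Let $\mv b$ be the unit vector in the direction of $\mv v_1+\dots+\mv v_L$. For $i\le L$,
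\[
\inner{\mv b,\mv v_i}^2=\frac{(1+\nu(L-1))^2}{L(1+\nu(L-1))}=\frac{1+\nu(L-1)}{L}\ge1-\eps^2.
\]
Thus $\inner{\mv b,\mv v_i}\mv v_i$, which uses exactly the atoms in $\Lambda_i$, is within distance $\eps$ of $\mv b$.
\end{proof}

\end{document}
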